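\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\avp}[1]{\langle #1\rangle_{p}}
\newcommand{\estat}{\epsilon_{\mathrm{stat}}}
\newcommand{\neff}{\nu_{\mathrm{eff}}}
\newcommand{\OS}{\Omega_{\mathrm S}}
\newcommand{\OU}{\Omega_{\mathrm U}}

\title{A short proof of the 99\% guarantee\\ for single-shift gradient estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased estimation of a derivative in a variational quantum algorithm can require many different parameter shifts. Bittel, Watty and Kliesch proved that, in their Bayesian model, one central difference always achieves at least $99\%$ of the relative correlation of any unbiased shift rule with the same measurement budget. We give a short proof of this theorem. We choose the step size so that the central difference has the shot noise of the best unbiased rule and the same covariance with the true derivative. The remaining discrepancy is the variance of a bounded random variable, which is at most $(\pi-2)^3/108$. The argument needs no minimax problem, case distinction or numerical minimization. It gives the constant $99.3\%$, with one step size for all budgets. We also give short proofs of the two accompanying guarantees, for a fixed step size and for small budgets.
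\end{abstract}

\section{Introduction}

Variational quantum algorithms (VQAs) minimize an expectation value over the parameters of a quantum circuit. Much of their running time goes into estimating derivatives from noisy measurements. A parameter shift rule (PSR) does this without bias by combining values of the cost function at several shifted parameters. If the generator of a gate has many eigenvalues, many shifts may be needed. A central difference uses only one pair of shifts $\pm x$, at the price of a bias.

Bittel, Watty and Kliesch~\cite{BWK} showed that this price is small. They place a prior on the Fourier coefficients of the cost function and rate an estimator by its relative correlation $\Omega$ with the true derivative. Their main guarantee \cite[Theorem~4]{BWK} compares the optimal single Bayesian linear gradient estimator (SLGE), which is a central difference, with any unbiased linear gradient estimator (ULGE). It states that
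\begin{equation}\label{eq:goal}
  \OS\ge 0.99\,\OU
\end{equation}
for every prior in their model, every noise level and every measurement budget.

In this work, we prove \eqref{eq:goal} by matching the central difference to its competitor:
\begin{enumerate}
  \item[(i)] the weight is chosen to match the shot noise of the best unbiased rule;
  \item[(ii)] the shift is chosen, by the intermediate value theorem, to match its covariance with the true derivative.
\end{enumerate}
After these choices, the quantity left to estimate no longer involves the noise level or the budget. It is a variance, and one quadratic inequality bounds it.

Sections~\ref{sec:vqa} and~\ref{sec:approach} set up the model, and Section~\ref{sec:methods} contains the proof. No result of Ref.~\cite{BWK} is assumed.

\subsection{Related work}

The PSR originates in Refs.~\cite{Li,Mitarai,Schuld} and was extended to general spectra in Ref.~\cite{Wierichs}. The smallest possible shot noise of an unbiased rule was determined by Theis~\cite{Theis}; see also Refs.~\cite{BWK,Banchi}. We need only the easy lower bound, whose known proof we repeat. The mean squared errors of finite differences and shift rules are compared in Refs.~\cite{Mari,Teo}, and a Bayesian PSR based on Gaussian processes appears in Ref.~\cite{Pedrielli}.

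The only earlier proof of \eqref{eq:goal} that we know is the original one \cite[Appendix~B.5]{BWK}. It writes the worst case as a minimax problem over the noise level, the prior and the shift, and exchanges the order of optimization. It then reduces to two-point distributions and minimizes a rational function of their mixing weight, which produces two cases. In the harder case it inserts an ansatz for the shift and ends with a numerical bound on the minimum of a transcendental function.

From that proof we take the normalized weights $p_k$, the random variable $\tau$, the noise parameter $\alpha$ and the range \eqref{eq:range} of $\tau$. Our variance estimate is the Bhatia--Davis inequality~\cite{BD}, an algebraic form of the two-point reduction, and we include its one-line proof. Our contribution is the choice of shift in~(ii). It removes the minimax problem, the minimization over the mixing weight, the two cases, the ansatz and the numerical step. The two accompanying guarantees use classical ideas: the Kantorovich inequality (see, e.g., Ref.~\cite{Buehler}) and the geometric proof~\cite{AA} of the Mandelstam--Tamm speed limit.

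\subsection{Notation}

We write $\av{\cdot}_s$ for the expectation over shot noise and $\av{\cdot}$ for the expectation over both shot noise and prior. For a probability vector $p$ we set $\avp{g}=\sum_k p_kg_k$. The $\ell_1$-norm is denoted by $\|\cdot\|_1$.

\section{Variational quantum algorithms}\label{sec:vqa}

Fix a point in parameter space and shift one parameter by $x$. If $H$ generates the corresponding gate, the cost function takes the form
\begin{equation}\label{eq:F}
  F(x)=\langle\Psi|\mathrm e^{\mathrm ixH}O\,\mathrm e^{-\mathrm ixH}|\Psi\rangle
  =b_0+\sum_{k=1}^{n}\bigl(a_k\sin(\mu_kx)+b_k\cos(\mu_kx)\bigr).
\end{equation}
The frequencies $\mu_k$ are the distinct positive differences of eigenvalues of $H$, and $\nu=\max_k\mu_k$ is the spectral width. The derivative of interest and the odd part of $F$ are
\begin{equation}
  \delta=F'(0)=\sum_k\mu_ka_k,\qquad
  f(x)=\frac{F(x)-F(-x)}2=\sum_ka_k\sin(\mu_kx).
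\end{equation}
For the $2\pi$-periodic gates of Ref.~\cite{BWK} the frequencies are integers. Our bounds hold for arbitrary positive frequencies.

\section{Gradient estimation approach}\label{sec:approach}

A linear estimator splits a budget of $m=\sum_im_i$ measurement rounds among finitely many positions $x_i$ and returns
\begin{equation}
  \hat\delta=\sum_iw_iy_i .
\end{equation}
For a given cost function, the measured values $y_i$ are independent, with mean $f(x_i)$ and variance $\sigma^2/m_i$. Here $\sigma^2>0$ is the single-shot variance. The \emph{relative correlation} $\Omega\ge0$ of the estimator is defined by
\begin{equation}
  \Omega^2=\frac{\av{\hat\delta\delta}^2}{\av{\delta^2}\av{\hat\delta^2}} .
\end{equation}

\subsection{The statistical error}

By the Cauchy--Schwarz inequality, the shot-noise variance of $\hat\delta$ satisfies
\begin{equation}\label{eq:stat}
  \estat^2=\sigma^2\sum_i\frac{w_i^2}{m_i}\ \ge\ \frac{\sigma^2}{m}\|w\|_1^2 ,
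\end{equation}
with equality if there is only one position.

\subsection{The systematic error and the prior}

Averaged over shot noise, the estimator multiplies the $k$-th term of $\delta$ by a factor $\tau_k$:
\begin{equation}
  \av{\hat\delta}_s=\sum_k\tau_k\,\mu_ka_k,\qquad
  \tau_k=\sum_iw_i\frac{\sin(\mu_kx_i)}{\mu_k}.
\end{equation}
A \emph{prior} is any distribution of the amplitudes $a_k$ with finite second moments, $\av{\delta^2}>0$, and
\begin{equation}\label{eq:diag}
  \av{a_ka_l}=0\qquad\text{for }k\ne l .
\end{equation}
Condition \eqref{eq:diag} is part of the model of Ref.~\cite{BWK}, where it appears in Eq.~(21) and enters the definition of the SLGE. Appendix~\ref{ap:prior} recalls its origin and shows that \eqref{eq:goal} fails without it.

By \eqref{eq:diag}, the numbers $p_k=\mu_k^2\av{a_k^2}/\av{\delta^2}$ form a probability vector, and
\[
  \av{\hat\delta\delta}=\av{\delta^2}\avp{\tau},\qquad
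  \av{\hat\delta^2}=\av{\delta^2}\avp{\tau^2}+\estat^2 .
\]
Every linear estimator therefore has
\begin{equation}\label{eq:omega}
  \Omega^2=\frac{\avp{\tau}^2}{\avp{\tau^2}+\estat^2/\av{\delta^2}} .
\end{equation}

\section{Allocation methods}\label{sec:methods}

We now evaluate \eqref{eq:omega} for the two methods. Both are expressed through the noise parameter
\[
  \alpha=\frac{\nu^2\sigma^2}{m\av{\delta^2}} .
\]

\subsection{Unbiased linear gradient estimator}

An estimator is unbiased if $\av{\hat\delta}_s=\delta$ for all amplitudes, that is, if $\tau_k=1$ for all $k$. At the largest frequency this gives $\nu=\sum_iw_i\sin(\nu x_i)\le\|w\|_1$. Hence $\estat^2\ge\nu^2\sigma^2/m$ by \eqref{eq:stat}, and the relative correlation $\OU$ of any ULGE obeys
\begin{equation}\label{eq:ulge}
  \OU^{-2}\ge1+\alpha .
\end{equation}

\subsection{Single Bayesian linear gradient estimator}

An SLGE spends the whole budget on one position $x$ and returns $\hat\delta=wy$. Its relative correlation $\Omega(x)$ does not depend on $w\neq0$. Its mean squared error is quadratic in $w$, with minimum $\av{\delta^2}(1-\Omega(x)^2)$. Minimizing the error thus means maximizing $\Omega(x)$, and the optimal SLGE has
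\[
  \OS=\sup_x\Omega(x).
\]
For integer frequencies $\Omega(x)$ is continuous, even, $2\pi$-periodic and zero at $0$ and $\pi$, so the supremum is attained in $(0,\pi)$. To prove \eqref{eq:goal}, it suffices to find one good position.

\begin{theorem}\label{thm:main}
For every prior there is a position $x\in[\frac1\nu,\frac{\pi}{2\nu}]$ such that, for every single-shot variance $\sigma^2$, every budget $m$ and every ULGE with that budget,
\begin{equation}\label{eq:main}
  \Omega(x)^{-2}\le\OU^{-2}+\frac{(\pi-2)^3}{108}.
\end{equation}
In particular, $\OS\ge\Omega(x)\ge0.993\,\OU$.
\end{theorem}

\begin{proof}
Take $w=\nu$ and $x=z/\nu$ with $z\in[1,\frac\pi2]$. Then $\estat^2/\av{\delta^2}=\alpha$ and $\tau_k=\sin(u_kz)/u_k$, where $u_k=\mu_k/\nu\in(0,1]$. Concavity of the sine on $[0,\frac\pi2]$ gives
\begin{equation}\label{eq:range}
  \sin z\le\tau_k\le z .
\end{equation}
So $\avp\tau\le1$ at $z=1$ and $\avp\tau\ge1$ at $z=\frac\pi2$. By continuity, we can choose $z$ with $\avp\tau=1$. This choice does not involve $\sigma$ or $m$.

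Averaging $(z-\tau_k)(\tau_k-\sin z)\ge0$ over $p$ yields $\avp{\tau^2}\le z+\sin z-z\sin z$, and hence
\begin{equation}\label{eq:var}
  \avp{\tau^2}-1\le(z-1)(1-\sin z)\le\tfrac12(z-1)\bigl(\tfrac\pi2-z\bigr)^2\le\frac{(\pi-2)^3}{108}.
\end{equation}
The second step is $1-\cos t\le t^2/2$ with $t=\frac\pi2-z$. The third is the AM--GM inequality for $z-1$, $t/2$ and $t/2$, whose sum is $\frac\pi2-1$.

Since $\Omega(x)^{-2}=\avp{\tau^2}+\alpha$ by \eqref{eq:omega}, the bounds \eqref{eq:ulge} and \eqref{eq:var} prove \eqref{eq:main}. Finally, $(\pi-2)^3/108<0.014$ and $\OU^{-2}\ge1$, so $\Omega(x)^{-2}\le1.014\,\OU^{-2}\le(0.993\,\OU)^{-2}$.
\end{proof}

For given frequencies, this position depends only on the shape $p$ of the prior, whereas the position used in Ref.~\cite{BWK} depends only on $\alpha$. If neither is known, one can take the endpoint $z=\frac\pi2$. This recovers \cite[Corollary~1]{BWK}.

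\begin{corollary}\label{cor:fixed}
For every prior, every $\sigma^2$, every $m$ and every ULGE with that budget, $\Omega(\frac{\pi}{2\nu})\ge0.975\,\OU$.
\end{corollary}

\begin{proof}
Take $w=\nu$ and $z=\frac\pi2$, so that $1\le\tau_k\le z$ by \eqref{eq:range}. Averaging $(z-\tau_k)(\tau_k-1)\ge0$ gives
\[
  \avp{\tau^2}\le(z+1)\avp\tau-z\le K\avp\tau^2,\qquad K=\frac{(z+1)^2}{4z},
\]
where the second step is $((z+1)\avp\tau-2z)^2\ge0$. As $\avp\tau\ge1$ and $K\ge1$, Eqs.~\eqref{eq:omega} and~\eqref{eq:ulge} imply $\Omega(\frac\pi{2\nu})^{-2}\le K+\alpha\le K\,\OU^{-2}$. The claim follows from $K=(\pi+2)^2/(8\pi)<1.0519<0.975^{-2}$.
\end{proof}

For small budgets, a central difference can do much better than a ULGE. The relevant scale is then the effective spectral width $\neff=\avp{\mu^2}^{1/2}\in[\min_k\mu_k,\nu]$. The following bound contains \cite[Theorem~3]{BWK} and holds for every budget.

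\begin{theorem}\label{thm:small}
For every prior, every $\sigma^2$ and every $m$,
\begin{equation}\label{eq:small}
  \OS^2\ge\Omega\Bigl(\frac{\pi}{2\neff}\Bigr)^2\ge\Bigl(\frac{\pi^2}4+\frac{\neff^2\sigma^2}{m\av{\delta^2}}\Bigr)^{-1}.
\end{equation}
As $m\to0$, the right-hand side equals $m\av{\delta^2}/(\sigma^2\neff^2)+O(m^2)$.
\end{theorem}

The proof is independent of the above and is given in Appendix~\ref{ap:small}.

\section{Conclusion and outlook}

The $99\%$ guarantee has a simple cause. A central difference has two free parameters, and they suffice to reproduce the shot noise of the best unbiased rule and its covariance with the derivative. The factors $\tau_k$ then have mean $1$ and lie in $[\sin z,z]$, which forces their variance below $0.014$.

Two questions are not addressed by this argument.
\begin{itemize}
  \item We have not determined the best constant in \eqref{eq:goal}.
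  \item As in Ref.~\cite{BWK}, the single-shot variance is the same at all positions. It would be useful to know how the guarantee degrades when it varies within a given factor.
\end{itemize}

\appendix
\section*{Appendices}

\section{Small budgets -- proof of Theorem~\ref{thm:small}}\label{ap:small}

The original proof rests on \cite[Lemma~1]{BWK}, which is established there with Lagrange multipliers. We use instead that the angle between two points of the unit sphere is at most the length of any path on the sphere joining them, as in Ref.~\cite{AA}.

Take $w=\neff$ and $x=\pi/(2\neff)$. The curve $v(t)=(\sqrt{p_k}\,\mathrm e^{\mathrm i\mu_kt})_{k}$ moves on the unit sphere of $\mathbb C^n=\mathbb R^{2n}$ with constant speed $\neff$. The angle between $v(0)$ and $v(t)$ is therefore at most $\neff t$. For $0\le t\le x$, taking cosines gives $\sum_kp_k\cos(\mu_kt)\ge\cos(\neff t)$, and so
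\[
  \avp\tau=\neff\int_0^x\sum_kp_k\cos(\mu_kt)\,\mathrm dt\ \ge\ \sin(\neff x)=1 .
\]
Moreover, $|\tau_k|\le wx=\frac\pi2$ and $\estat^2=\neff^2\sigma^2/m$. Inserting these three facts into \eqref{eq:omega} proves \eqref{eq:small}.\qed

\section{The assumption on the prior}\label{ap:prior}

This appendix concerns the scope of the model and is not used in the proofs.

\subsection{Shift-invariant distributions}

We recall the argument of \cite[Section~3.2]{BWK}. Suppose that the distribution of $F$ is invariant under translations of $x$, as it is for uniformly random parameters of periodic gates. A translation by $t$ multiplies $c_k=b_k-\mathrm ia_k$ by $\mathrm e^{\mathrm i\mu_kt}$. Invariance forces $\av{c_kc_l}=0$ for all $k,l$ and $\av{c_k\bar c_l}=0$ for $k\ne l$. Thus $\av{a_ka_l}=\av{b_kb_l}$, and both vanish for $k\ne l$, which gives \eqref{eq:diag}. It also follows that $\av{F''(0)^2}=\sum_k\mu_k^4\av{a_k^2}$. Hence $\neff^2=\av{F''(0)^2}/\av{\delta^2}$, which is how $\neff$ is defined in Ref.~\cite{BWK}.

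\subsection{Correlated amplitudes}

Without \eqref{eq:diag}, no positive constant can replace $0.99$ in \eqref{eq:goal}. Let $\xi,\xi'$ be independent uniform signs, let $R>0$ and $\sigma^2/m=1$, and set
\[
  f(x)=\xi\sin x+R\,\xi'\,(2\sin x-\sin2x).
\]
Then $\delta=\xi$. The positions $\frac\pi4,\frac{3\pi}4$ with weights $\frac1{\sqrt2}+1,\frac1{\sqrt2}-1$ and $m/2$ rounds each form a ULGE with $\OU^2=\frac17$ for every $R$.

For a single position $x$, put $u=\sin^2x$ and note that $u\le2(1-\cos x)$. If $u=0$, then $\Omega(x)=0$. Otherwise,
\[
  \Omega(x)^{-2}=1+4R^2(1-\cos x)^2+\frac1u\ \ge\ R^2u^2+\frac1u\ \ge\ R^{2/3},
\]
since one of the last two summands is at least $R^{2/3}$. So $\OS/\OU\to0$ as $R\to\infty$.

\end{document}
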